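# Tracking Belief in Multiply Sectioned Bayesian Networks: Nearly Tight Message Bounds for Evidence Drawn from the Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The agents of a multiply sectioned Bayesian network (MSBN) regain global consistency by one communication and may lose it with the next observation. We study how often they must communicate to stay close to the centralized posterior. Suppose that the state is drawn once from the model, that observations follow a fixed timetable of any length, and that the shared variables of each of the $n$ agents have entropy at most $H$. Then $O(H\log^2 n/\varepsilon)$ messages per hyperlink, in total over the whole stream, keep the expected Kullback–Leibler error of every agent at most $\varepsilon$ at every step. Conversely, for $H\ge12$, $\varepsilon\le1$ and $n$ large enough, there are such MSBNs on which every protocol needs that many, up to a factor $O(\log^3(H\log n/\varepsilon))$. The lower bound allows randomization and messages of unbounded length.

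We also consider adaptively chosen observations, with accuracy required at all times simultaneously with high probability. If the shared variables of each agent have at most $K$ configurations, the expected number of messages per hyperlink can be made $K^2/\varepsilon^2$ times a polylogarithmic factor, again independently of the length of the stream. For this stronger guarantee, $\Omega(\sqrt K)$ messages can be necessary.

`keywords`: Bayesian networks, multi-agent inference, sequential evidence, message complexity, lower bounds.

## 1 Introduction

An MSBN distributes a Bayesian network over agents organized in a hypertree [13]. Each agent enters its own observations, and the operation CommunicateBelief gives every agent the exact posterior on its subdomain. The cost of one such operation has been reduced repeatedly [9, 15]. In particular, Xiang [14] showed that two local propagations suffice to absorb a message, whatever the number of linkages.

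That leaves open how many communications are needed. In [14], CommunicateBelief is run from time to time as evidence accumulates, with no guarantee in between. Running it after every observation keeps all beliefs exact, but the traffic on every hyperlink then grows with the length of the stream.

Several lines of work address related questions. Delcher et al. [7] and Acar et al. [2] support exact updates and queries in logarithmic time in a centralized data structure. Papachristoudis and Fisher [12] pass only the messages needed for the current query. These methods pay for every observation. Çetin et al. [5] discuss suppressing messages that have changed little. Aaronson [1] bounded the communication needed for two Bayesian agents to agree approximately, independently of how much they know, and Frongillo et al. [8] gave conditions under which agreement implies accuracy. There the evidence is fixed before communication starts. Distributed counting [3, 11] deals with streams, but tracks a single sum. We know of no earlier bound, independent of the length of the stream, on the messages needed to track the posteriors of all agents in a general tree-structured model.

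We give two sets of results. Both assume a static state and observations generated by the model.

The first concerns observations whose sites and sensors do not depend on earlier outcomes. Let $H$ bound the entropy of each agent's shared variables. The worst-case number of messages per hyperlink needed for expected Kullback–Leibler (KL) error $\varepsilon$ lies between
$$\Omega\!\left(\frac{H\log^2n}{\varepsilon\,\log^3(H\log n/\varepsilon)}\right)\qquad\text{and}\qquad O\!\left(\frac{H\log^2n}{\varepsilon}\right).$$
The upper bound (Theorem 8) uses only the operations of [14], applied to parts of the hypertree. The lower bound (Theorem 10) holds for all protocols when $H\ge12$, $\varepsilon\le1$ and $n$ is large enough. Thus those operations, suitably scheduled, are nearly optimal in all three parameters.

The second concerns observations chosen in response to earlier outcomes, as in troubleshooting. Theorem 15 keeps all agents accurate at all times with high probability, without advance knowledge of the stream. Its cost is polynomial in the number of configurations of an agent's shared variables. Proposition 21 shows that polynomial dependence is unavoidable for this guarantee.

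Section 2 gives the ideas informally and Section 3 fixes the model. Section 4 develops the regions on which communication takes place. Sections 5 and 6 prove the upper and lower bounds for timetables, and Section 7 treats adaptive observations. The main symbols are listed in the Appendix.

## 2 Extending communication to a stream of evidence

Consider agents that diagnose the components of a large circuit from noisy measurements. Measurements in one part of the circuit affect the rest only through the signals on its boundary. Those signals have finite entropy, so the part can supply $\eta$ new units of information about them only a bounded number of times. Potential arguments of this kind are familiar from agreement protocols [1].

The difficulty is that unreported information accumulates. A thousand agents may each hold evidence too weak to report, while their combined evidence is decisive. We therefore organize the hypertree into a balanced hierarchy of regions, as in [2, 4, 7], and let regions report. From any one agent, the rest of the system is a union of $O(\log n)$ regions. Each may withhold about $\varepsilon/\log n$ units of information, and hence reports $O(H\log n/\varepsilon)$ times. Each hyperlink lies in $O(\log n)$ regions, which gives the second logarithm.

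The lower bound shows that neither logarithm is an artifact of the hierarchy. In the hard MSBN, each leaf agent needs a little information from every level. Each piece is spread thinly over many other leaves, and those same leaves serve every level. Hidden random switches keep the entropy of the interfaces small, and also prevent the agents from knowing which leaves are worth asking.

## 3 Overview of the framework

Let an MSBN have $n\ge2$ agents and finite-valued variables. Agent $i$ has subdomain $N_i$. The hypertree is a junction tree (JT) over the subdomains, and the joint distribution $P$ is a product of functions of the individual subdomains. A hyperlink $ij$ carries the d-sepset $I_{ij}=N_i\cap N_j$.

The *shared variables* $U_i$ of agent $i$ are the union of its d-sepsets. Throughout, $H$ bounds the entropy of every $U_i$ under $P$, and $K$ bounds the number of its configurations. We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information in nats, and use their standard properties [6].

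As in [14], we assume that the MSBN has been compiled into a linked junction forest with well-defined linkage trees, and initialized. Agent $i$ holds a belief $B_i$ over $N_i$, and each hyperlink holds a belief $B_{ij}$ over $I_{ij}$. Initially these are proportional to the marginals of $P$. UpdateBelief at $i$ relative to $j$ takes one message and has the effect
$$B_i\leftarrow B_i\,\frac{\sum_{N_j\setminus I_{ij}}B_j}{B_{ij}},\qquad B_{ij}\leftarrow\sum_{N_j\setminus I_{ij}}B_j,\tag{1}$$
with $0/0=0$ [14, Propositions 11 and 14, Operations 15 and 19]. CommunicateBelief performs (1) along a tree, first inward and then outward.

**Definition 1** *A state $X$ is drawn once from $P$. At step $t=1,2,\dots$ of a finite or infinite* `stream`, *an agent $i_t$ applies a* `sensor` *$\kappa_t$, which is a conditional distribution on a finite set given $N_{i_t}$. The agent sees $\kappa_t$ and an outcome $Y_t$ whose law, given $X$ and the past, is $\kappa_t(\cdot\mid X)$.*

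*The stream follows a* `timetable` *if all pairs $(i_t,\kappa_t)$ are fixed in advance. It is* `adaptive` *if they are functions of the earlier outcomes and of the coins tossed so far by the agents.*

Write $\ell_t(x)=\kappa_t(Y_t\mid x)$. The observer enters its evidence by multiplying its belief by $\ell_t$. For either kind of stream, the centralized posterior is $P_t\propto P\prod_{s\le t}\ell_s$.

**Definition 2** *In a* `protocol`, *the agents know the model and share a clock. After each observation they exchange messages over hyperlinks in finitely many synchronous rounds. Then each agent $i$ outputs a distribution $Q_{i,t}$ over $N_i$. The protocol is* `ε-accurate` *if, for every $i$ and $t$,*
$$\mathbb E\,\mathrm{KL}\big(P_t(N_i)\,\|\,Q_{i,t}\big)\le\varepsilon .$$

We count the messages sent during the whole stream. Initialization and local computation are not counted, and messages may contain real numbers.

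## 4 Properties of regions

We first reduce the degree of the hypertree.

**Definition 3** *Replace each agent $i$ by a path consisting of a* `home` *node labeled $N_i$, followed by one node labeled $U_i$ for each hyperlink of $i$. Attach each hyperlink to its own such node at both ends. The resulting JT is the* `skeleton`. *Observations are made at home nodes.*

*For a connected set $R$ of nodes, the* `boundary` *$\partial R$ is the union of the sepsets of the links leaving $R$.*

The skeleton has fewer than $3n$ nodes and degree at most three. Each sepset is contained in some $U_i$. Because $P$ factorizes over the skeleton,
$$\text{the variables of }R\text{ and those of the other nodes are independent given }\partial R.\tag{2}$$
For a timetable, (2) remains true when the outcomes observed on each side are added to that side.

The next construction is standard in the theory of dynamic trees [4]. Put $D=2\lceil\log_2 3n\rceil$.

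**Proposition 4** *There is a hierarchy of connected sets, called* `regions`, *of depth at most $D$, whose root is the skeleton and whose leaves are the single nodes. Each region with more than one node has at most two leaving links. It is partitioned into at most four children: one node $c$, and the components that remain when $c$ is removed.*

Proof:

Let $R$ have at least two nodes and at most two leaving links. Take a centroid of $R$, so that every connected subset avoiding it has at most $|R|/2$ nodes.

If $R$ has at most one leaving link, let $c$ be the centroid. Otherwise, consider the path between the inner ends of the two leaving links, and let $c$ be its node nearest to the centroid.

In both cases each component of $R-c$ has at most two leaving links. In the second case, a component with two leaving links avoids the centroid. Hence sizes are halved at least every two levels. □

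There are fewer than $6n$ regions. Every boundary has entropy at most $2H$ and at most $K^2$ configurations.

The *side regions* of agent $i$ are the siblings of the regions containing its home. There are at most $3D$ of them, and they partition the nodes other than that home.

Next we describe the beliefs that result from partial communication. An observation *reaches* a node when it is entered there, or when the node performs (1) relative to a neighbor that the observation has already reached.

**Proposition 5** *On the hypertree or on the skeleton, start from the marginals of $P$ and perform evidence entries and operations (1) in any order. Let $E_i$ be the set of observations that have reached node $i$. Then $B_i$ is proportional to the marginal of $P\prod_{s\in E_i}\ell_s$.*

Proof:

Consider the observations on $j$'s side of link $ij$ that have reached $i$. Let $f_{j\to i}$ be the conditional expectation under $P$, given $I_{ij}$, of the product of their likelihoods. We prove the claim by induction, together with
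$$B_{ij}\propto P(I_{ij})f_{j\to i}f_{i\to j}.$$
Entering evidence preserves both statements.

By (2), the marginal of $B_j$ on $I_{ij}$ is proportional to $P(I_{ij})f'_{j\to i}f_{i\to j}$, where $f'_{j\to i}$ uses all observations on $j$'s side that have reached $j$. Where $B_{ij}>0$, operation (1) therefore replaces the factor $f_{j\to i}$ of $B_i$ by $f'_{j\to i}$. Where $B_{ij}=0$, both the old $B_i$ and the claimed new one vanish, since every observation used in $B_{ij}$ belongs to $E_i$.

The new $B_{ij}$ has the required form, and the other links are unaffected. □

## 5 Inference operations for a timetable

In this section the beliefs are the ordinary beliefs of the linked junction forest. The skeleton only determines when and where to communicate.

**Operation 6 (RefreshRegion)** *To refresh a region $R$, perform CommunicateBelief on the subtree of agents that own a node of $R$.*

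This sends two messages over each hyperlink inside $R$. Afterwards, every observation made so far in $R$ has reached all of these agents.

Let $Y^R_{\le t}$ be the outcomes observed in $R$ up to step $t$, and define
$$F_R(t)=\mathsf I\big(X_{\partial R};Y^R_{\le t}\big).$$
This nondecreasing function starts at $0$ and is at most $2H$. It depends on the timetable but not on the outcomes.

**Operation 7 (TrackBelief)** *Let $\eta=\varepsilon/(3D)$. A non-root region $R$* `signals` *at step $t$ if $\lfloor F_R(t)/\eta\rfloor>\lfloor F_R(t-1)/\eta\rfloor$. After observation $t$ is entered, refresh the parent of each signaling region. Each agent outputs its normalized belief.*

**Theorem 8** *For every timetable known to the agents, TrackBelief is $\varepsilon$-accurate and sends at most $48HD^2/\varepsilon$ messages over each hyperlink in total.*

Proof:

A region signals at most $2H/\eta$ times. A hyperlink lies inside at most $D$ regions, each with at most four children. It therefore carries at most $2\cdot4D\cdot2H/\eta=48HD^2/\varepsilon$ messages.

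Fix an agent $i$ and a step $t$. Let $S_1,\dots,S_J$ be its side regions. Let $s_j\le t$ be the last signal of $S_j$, or $0$ if there is none. Split the outcomes observed in $S_j$ into $O_j$, those up to $s_j$, and $O'_j$, those in $(s_j,t]$. Let $O$ consist of all the $O_j$ and the agent's own outcomes.

The parent of $S_j$ contains the home of $i$, so all of $O$ has reached $i$. The set $E_i$ does not depend on the outcomes. By Proposition 5,
$$\begin{aligned}
\mathbb E\,\mathrm{KL}\big(P_t(N_i)\|Q_{i,t}\big)&=\mathsf H(X_{N_i}\mid Y_{E_i})-\mathsf H(X_{N_i}\mid Y_{\le t})\\
&\le\sum_j\mathsf I\big(X_{N_i};O'_j\mid O,O'_1,\dots,O'_{j-1}\big).
\end{aligned}$$
In the $j$th term, everything except $O_j$ and $O'_j$ belongs to nodes outside $S_j$. By (2), the chain rule and data processing, that term is at most $\mathsf I(X_{\partial S_j};O'_j\mid O_j)$. Hence
$$\mathbb E\,\mathrm{KL}\big(P_t(N_i)\|Q_{i,t}\big)\le\sum_j\big(F_{S_j}(t)-F_{S_j}(s_j)\big).\tag{3}$$
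Each of the at most $3D$ terms is less than $\eta$. □

Advance knowledge of the timetable can be replaced by randomization.

**Corollary 9** *Suppose the timetable is unknown to the agents, and messages may also carry descriptions of the sensors used so far. Then a randomized $\varepsilon$-accurate protocol sends $O(H\log^2n/\varepsilon)$ messages per hyperlink in expectation.*

Proof:

Put $\iota_R(t)=F_R(t)-F_R(t-1)$. If observation $t$ is made in a child $C$ of $R$, then (2) gives
$$\iota_R(t)\le\mathsf I\big(X_{\partial R},Y^{R\setminus C}_{<t};Y_t\mid Y^C_{<t}\big)\le\iota_C(t).$$
The observer draws $\omega_t$ uniformly from $(0,1)$, and $R$ signals if $\iota_R(t)>\eta\omega_t$. Thus $R$ can signal only if $C$ does. The signals can be found from the home upward, since each refresh can collect the sensor descriptions needed for the next test. This costs $O(1)$ messages per link of the refreshed region.

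Each region signals at most $2H/\eta$ times in expectation. For accuracy, (3) holds conditionally on the coins. With $\pi_s=\min(1,\iota_S(s)/\eta)$, the term of a side region $S$ has expectation
$$\sum_{s\le t}\iota_S(s)\prod_{r=s}^t(1-\pi_r)\le\eta\sum_{s\le t}\pi_s\prod_{r=s+1}^t(1-\pi_r)\le\eta .\qquad\square$$

## 6 A lower bound for all protocols

**Theorem 10** *There are absolute constants $c_0,C_0>0$ with the following property. Let $H\ge12$, $0<\varepsilon\le1$ and $\Lambda=\ln(H\ln n/\varepsilon)$, and suppose that $\ln n\ge C_0\Lambda$. There are an MSBN with $n$ agents, in which every $U_i$ has entropy at most $H$, and a finite timetable, on which every $\varepsilon$-accurate protocol sends at least*
$$c_0\,n\,\frac{H\ln^2n}{\varepsilon\Lambda^3}$$
*messages in expectation. This holds even if the agents know the timetable, share random coins, and send messages of unbounded length.*

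Let $h$ be the binary entropy function, and recall that $h(x)\le2\sqrt x$. Set
$$L=\Big\lfloor\frac{\ln n}{26\Lambda}\Big\rfloor,\qquad \gamma=\frac{4\varepsilon}L,\qquad b=\Big\lfloor\frac H{2\gamma}\Big\rfloor,\qquad \lambda=\ln\frac8\gamma,$$
$$k=b\,\big\lceil768\lambda(bL)^4\big\rceil,\qquad \theta=\sqrt{768\lambda/k}.$$
Take $C_0$ large enough that $L\ge8$. Then $\gamma\le1/2$, and we can choose $p\le1/2$ with $h(p)=\gamma$. Direct substitution gives
$$b\ge\max\Big(12,\frac{HL}{16\varepsilon}\Big),\qquad \lambda\le\Lambda,\qquad \theta\le(bL)^{-2},\qquad k\le e^{13\Lambda}.$$
In particular $k^L\le\sqrt n$.

**The variables.** Take a complete $k$-ary tree of depth $L$. Divide the children of each internal vertex $u$ into $b$ equal groups. Write $g(c)$ for the group of child $c$. For $1\le i\le b$, introduce independent bits
$$Z_{u,i}\sim\mathrm{Bernoulli}(p),\qquad S_{c,i}\sim\mathrm{Bernoulli}(\theta).$$
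Let $Z_u=(Z_{u,i})_i$ and $S_c=(S_{c,i})_i$. The variable $W$ of the root is constant, and for a child $c$ of $u$,
$$W_c=\big(W_u,\ Z_{u,g(c)},\ (S_{c,i}Z_{u,i})_{i\le b}\big).$$

**The agents.** Each internal vertex $u$ has an agent with subdomain $\{W_u,Z_u\}$. Each leaf $v$ has an agent with subdomain $\{W_v\}$. Between $u$ and each child $c$ we insert an agent with subdomain $\{W_u,Z_u,S_c,W_c\}$.

The parents of $W_c$ are $W_u$, $Z_u$ and $S_c$. A vacuous arc $W_u\to Z_u$ makes each subnet connected. This is an MSBN with at most $4k^L$ agents.

Every $W_c$ has entropy at most $L\gamma+Lb\,h(\theta)\le6$. The switches $S_c$ are private, and $W_c$ determines $W_u$. So the shared variables of any agent have entropy at most $6+b\gamma\le H$.

Take $\lfloor n/(4k^L)\rfloor$ independent copies. Join their roots through the common constant variable, and add idle agents holding that variable until there are $n$ agents. The copies have at least $n/8$ leaves in total.

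**The timetable.** An *experiment* is a pair $e=(u,i)$. Let $m$ be the number of leaves under each child of $u$, and put $s=1/(2\sqrt m)$. The leaves under the children in group $i$ are the *clients* of $e$. The other leaves under $u$ are its *observers*.

In the experiment, each observer under a child $c$ sees one outcome in $\{-1,1\}$ with mean $sS_{c,i}Z_{u,i}$. This mean is a function of the observer's own variable $W$.

The timetable of $u$ is defined recursively. For $i=1,\dots,b$, it performs experiment $(u,i)$ and then the timetables of the children in group $i$. We call this $i$th block the *period* of $(u,i)$. Leaves have empty timetables, and the copies run one after another.

Write $Z_e=Z_{u,i}$. The bit $Z_e$, the switches $S_{c,i}$ of the children of $u$, and the outcomes of $e$ form a collection that is independent of the corresponding collections of all other experiments.

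We first show that an experiment nearly determines its bit.

**Proposition 11** *The entropy of $Z_e$ given the outcomes of $e$ is at most $\gamma/4$.*

Proof:

Let $k'\ge k/2$ be the number of children outside group $i$. Guess $Z_e=1$ if the sum of the $k'm$ outcomes exceeds $s\theta k'm/4$.

If $Z_e=0$, the sum has mean zero. If $Z_e=1$, a Chernoff bound shows that at least $\theta k'/2$ of the relevant switches equal one, except with probability $e^{-\theta k'/8}$. In that case the conditional mean is at least $s\theta k'm/2$.

By Hoeffding's inequality and $s^2m=1/4$, the error probability is at most
$$e^{-\theta k'/8}+e^{-\theta^2k'/128}\le2e^{-3\lambda}\le e^{-2\lambda}.$$
Fano's inequality bounds the entropy by $2e^{-\lambda}=\gamma/4$. □

Now fix a protocol and an experiment $e$. Since there is a clock, silence can convey information. We account for this by simulating the protocol with queries.

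Let $\Xi_e$ consist of all the protocol's coins and all the bits, switches and outcomes of the other experiments. Given $\Xi_e$, simulate the protocol to the end of the period of $e$. Once an observer has made its observation in $e$, query the outcome at the first round in which that observer would send a message for at least one of the two possible values.

An observer that has not been queried is silent for both values, so the simulation reproduces every message. Let $\tau_e$ be the sequence of queries and answers. Every output of a client during the period is a function of $(\Xi_e,\tau_e)$.

Let $\mu_0$ and $\mu_1$ be the laws of $(\Xi_e,\tau_e)$ given $Z_e=0$ and $Z_e=1$. Put $\psi_e=\mathrm{KL}(\mu_0\|\mu_1)$. Let $C_e$ be the number of messages sent by observers of $e$ during its period.

Bounding a divergence by an expected number of queries is a standard device in sequential analysis [10]. What matters here is that the hidden switches make a query worth $O(\theta^2s^2)$, rather than $\theta s^2$.

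**Proposition 12** $\ \mathbb E\,C_e\ge km\,\psi_e/(3072\lambda)$.

Proof:

Write $\mathbb E_0$ for expectation given $Z_e=0$. Under this condition the outcomes of $e$ are fair, mutually independent, and independent of $\Xi_e$.

For a child $c$ outside group $i$, let $T_c$ be the number of queries under $c$. Let $G_c$ be the product of $1+sY$ over their answers $Y$. The switches are independent, so
$$\frac{d\mu_1}{d\mu_0}=\prod_c\big(1+\theta(G_c-1)\big).$$

Let $G_c^{(j)}$ be the product over the first $\min(j,T_c)$ queries under $c$. Given $Z_e=0$, this is a martingale with mean one. Since $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\psi_e\le\theta^2\sum_cV_c,\qquad\text{where } V_c=\mathbb E_0(G_c-1)^2 .$$

Martingale increments are orthogonal, so $\mathbb E_0(G_c^{(j)}-1)^2\le V_c$ for every $j$. Using $x^2\le2+2(x-1)^2$, we obtain
$$V_c=s^2\sum_{j<m}\mathbb E_0\Big[(G_c^{(j)})^2\,\mathbf 1_{T_c>j}\Big]\le2s^2\,\mathbb E_0T_c+2s^2mV_c .$$
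As $s^2m=1/4$, this gives $V_c\le\mathbb E_0T_c/m$. Therefore $\sum_c\mathbb E_0T_c\ge m\psi_e/\theta^2$.

Given $Z_e=0$, each query produces a message with conditional probability at least $1/2$. Also $Z_e=0$ has probability at least $1/2$. Hence $\mathbb E\,C_e\ge m\psi_e/(4\theta^2)$, which is the claim. □

Each leaf $v$ is a client of exactly $L$ experiments $e_1,\dots,e_L$, one at each ancestor.

**Proposition 13** *If the protocol is $\varepsilon$-accurate, then $\sum_j\psi_{e_j}\ge L/2$ for every leaf $v$.*

Proof:

Let $t$ be the last step of the deepest of these experiments. It lies in all $L$ periods, and all $L$ experiments are complete by then.

The vector $\mathbf Z=(Z_{e_1},\dots,Z_{e_L})$ is a function of $W_v$. Let $Q$ be the distribution of $\mathbf Z$ induced by the output of $v$ at step $t$. Data processing, Gibbs' inequality and Proposition 11 give
$$\varepsilon\ge\mathbb E[-\ln Q(\mathbf Z)]-\mathsf H(\mathbf Z\mid Y_{\le t})\ge\mathsf H(\mathbf Z\mid Q)-L\gamma/4 .$$
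Since $\varepsilon=L\gamma/4$, we have $\mathsf H(\mathbf Z\mid Q)\le L\gamma/2$.

For each $j$, both $Q$ and the other coordinates of $\mathbf Z$ are functions of $(\Xi_{e_j},\tau_{e_j})$. By the chain rule,
$$\mathsf H(\mathbf Z\mid Q)\ge\sum_j\mathsf H\big(Z_{e_j}\mid\Xi_{e_j},\tau_{e_j}\big).$$

Let $\nu_j$ be the total variation distance between the laws $\mu_0$ and $\mu_1$ of experiment $e_j$. These laws have a common component of mass $1-\nu_j$, and a draw from that component says nothing about $Z_{e_j}$. Conditioning also on whether it was used shows that the $j$th entropy is at least $(1-\nu_j)\gamma$.

It follows that $\sum_j\nu_j\ge L/2$. Pinsker's inequality and convexity now give $\sum_j\psi_{e_j}\ge2\sum_j\nu_j^2\ge L/2$. □

Proof of Theorem 10:

If the periods of two different experiments overlap, then the observers of one are clients of the other. So no message is counted in two of the $C_e$.

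An experiment has $km/b$ clients. Propositions 12 and 13 therefore give
$$\sum_e\mathbb E\,C_e\ \ge\ \frac b{3072\lambda}\sum_{v}\ \sum_{e:\ v\text{ is a client of }e}\psi_e\ \ge\ \frac b{3072\lambda}\cdot\frac n8\cdot\frac L2 .$$
Finally, substitute $b\ge HL/(16\varepsilon)$, $\lambda\le\Lambda$ and $L\ge\ln n/(52\Lambda)$. □

## 7 Adaptive observations and accuracy at all times

For an adaptive stream, the outcomes on the two sides of a boundary need not be conditionally independent, so the proof of Theorem 8 does not apply. We also ask for a stronger guarantee.

**Definition 14** *A protocol is* `(ε,δ)-reliable` *if, with probability at least $1-\delta$, for all steps $t$, all agents $i$ and all events $A$ over $N_i$,*
$$e^{-\varepsilon}P_t(A)-\delta\le Q_{i,t}(A)\le e^{\varepsilon}P_t(A)+\delta .$$

**Theorem 15** *For $0<\varepsilon,\delta\le1$, there is a randomized protocol that is $(\varepsilon,\delta)$-reliable on every adaptive stream. Each message contains $O(K^2)$ numbers. The expected total number of messages on each hyperlink is*
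$$O\big(K^2\varepsilon^{-2}\log^4n\,\log^3(nK/(\varepsilon\delta))\big).$$

We may assume that sensors are binary, since a finite outcome can be revealed by an adaptive sequence of binary sensors. In this section each skeleton node keeps its own belief, and a refresh is CommunicateBelief on the skeleton nodes of the region. An agent outputs the normalized belief of its home.

For a sufficiently large absolute constant $C_1$, put
$$M=\Big(\frac{2nK}{\varepsilon\delta}\Big)^{C_1},\quad \alpha=\frac1{10D\ln M},\quad \rho=M^{-12D},\quad q=\frac{12D\ln M}\varepsilon,\quad \eta=\frac1{2000q^2}.$$
Then $2\le q\le M$.

For a region $R$ and a configuration $z$ of $\partial R$ with $P(z)>0$, define
$$m_{R,t}(z)=\sum_xP(x\mid z)\prod_{s\le t,\ s\text{ observed in }R}\ell_s(x).$$
We omit $R$ when it is fixed. Suppose observation $t$ is made in $R$ and $m_{t-1}(z)>0$. Let $p_z(y)$ be the value that $m_t(z)/m_{t-1}(z)$ would have if the outcome were $y$. This is a distribution over $y$. Write $\phi(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$.

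**Definition 16** *Let $w_t(z)=\big(m_t(z)/\max_{z'}m_t(z')\big)^\alpha$. If observation $t$ is made in $R$, the* `score` *$\sigma_R(t)$ is the largest of the numbers*
$$w_{t-1}(z)\,w_{t-1}(z')\,\phi(p_z,p_{z'})\qquad\text{and}\qquad w_{t-1}(z)\,w_t(z')\Big(1-\frac{p_z(Y_t)}{p_{z'}(Y_t)}\Big)_+^2,$$
*over pairs $z,z'$ whose displayed weights are positive. Otherwise $\sigma_R(t)=0$.*

The score replaces $\iota_R(t)$ in Corollary 9. The weights discount configurations that have been nearly ruled out. The small exponent $\alpha$ keeps the score almost monotone along the hierarchy.

**Operation 17 (TrackAdaptively)** *After entering observation $t$, the observer draws $\omega_t$ uniformly from $(0,1)$ and sets $R$ to its home. While $R$ is not the root and $\sigma_R(t)>\eta\omega_t$, replace $R$ by its parent, refresh that region, and compute its score.*

A score is computed by one inward pass of variable elimination over the factors of $P$ in the region. The pass carries three tables: one without evidence, and one for each value of $Y_t$ together with the region's earlier evidence. If the pass is directed toward one leaving link, each table involves at most two sepsets. Thus an iteration costs $O(1)$ messages of size $O(K^2)$ on each link of the region.

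For the analysis, fix $R$, let $z^*=X_{\partial R}$, and put $\Gamma_t(z)=m_t(z)/m_t(z^*)$. Conditional expectations below are given $z^*$ and the entire history before step $t$.

By (2) and the product form of $P_{t-1}$, an outcome observed in $R$ has conditional law $p_{z^*}$. At such a step, $\Gamma(z)$ is multiplied by
$$r_z=p_z(Y_t)/p_{z^*}(Y_t).$$
With $\phi_t(z)=\phi(p_z,p_{z^*})$, direct summation gives
$$1-\phi_t(z)\le\mathbb E\,r_z\le1,\qquad \mathbb E\sqrt{r_z}=1-\tfrac12\phi_t(z),\qquad \mathbb E(1-\sqrt{r_z})^2\le\phi_t(z).\tag{4}$$
At other steps, or when $m_{t-1}(z)=0$, put $r_z=1$ and $\phi_t(z)=0$.

In particular, $\Gamma_t(z)$ is a nonnegative supermartingale starting at one. We use Ville's inequality: a nonnegative supermartingale starting at no more than one ever reaches $M$ with probability at most $1/M$.

**Proposition 18** *For every non-root region, $\mathbb E\sum_t\sigma_R(t)\le10K^2/\alpha$.*

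Proof:

Concavity gives $r^\alpha\le1+2\alpha(\sqrt r-1)$. By (4), the conditional expectation of $\Gamma_t(z)^\alpha$ is at most $\Gamma_{t-1}(z)^\alpha(1-\alpha\phi_t(z))$. Hence
$$\mathbb E\sum_t\Gamma_{t-1}(z)^\alpha\phi_t(z)\le1/\alpha .\tag{5}$$

We have $w_t\le\min(1,\Gamma_t^\alpha)$ and $\phi(p_z,p_{z'})\le2\phi_t(z)+2\phi_t(z')$. So each number of the first kind in Definition 16 is at most $2\sum_z\Gamma_{t-1}(z)^\alpha\phi_t(z)$.

For the second kind, use
$$(1-r/r')_+^2\le2(1-r)_+^2+2(1-1/r')_+^2,$$
$$(1-r)_+^2\le4(1-\sqrt r)^2,\qquad r^\alpha(1-1/r)_+^2\le4(1-\sqrt r)^2 .$$
Since $w_t(z')\le\Gamma_{t-1}(z')^\alpha r_{z'}^\alpha$, each such number is at most $8\sum_z\Gamma_{t-1}(z)^\alpha(1-\sqrt{r_z})^2$. Now apply (4) and (5), and sum over the at most $K^2$ configurations. □

Call a run *typical* if the following three conditions hold.

(a) $\Gamma_{R,t}(z)\le M$ for all $R$, $t$ and $z$.

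(b) For each region with children, the true configuration of the union of their boundaries has prior probability at least $1/M$.

(c) For each agent, the true configuration of the union of the boundaries of its home and side regions has prior probability at least $M^{-4D}$.

The unions in (b) and (c) have at most $K^3$ and $K^{8D}$ configurations, respectively. By Ville's inequality and a union bound, a run is typical except with probability $O(nK^3/M)\le\delta/2$.

Call step $t$ an *alarm* of $R$ if $\sigma_R(t)>3\eta\omega_t$. This is defined whether or not the protocol computes that score.

**Proposition 19** *In a typical run, the parent of a non-root region is refreshed at each alarm of that region.*

Proof:

Suppose $R$ has children $C_j$, and observation $t$ is made in the child $C$. Let $x$ range over configurations of the union of the children's boundaries. By (2),
$$m_{R,t}(z)=\sum_xP(x\mid z)\prod_jm_{C_j,t}(x).$$
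Let $\pi_{z,t}(x)$ be the summand divided by the sum.

Keeping only the true configuration in the sum, and using (a) and (b), we obtain
$$\prod_j\max m_{C_j,t}\le M^5\max m_{R,t}.$$
Jensen's inequality for the concave power $\alpha$ then gives, at every step,
$$w_{R,t}(z)\sum_{x:\,\pi_{z,t}(x)>0}\frac{\pi_{z,t}(x)}{w_{C,t}(x)}\le\Big(\frac{\prod_j\max m_{C_j,t}}{\max m_{R,t}}\Big)^\alpha\le M^{5\alpha}.\tag{6}$$

The two regions' predictions and the mixing weights are related by
$$p^R_z=\sum_x\pi_{z,t-1}(x)\,p^C_x,\qquad \pi_{z,t}(x)=\pi_{z,t-1}(x)\,\frac{p^C_x(Y_t)}{p^R_z(Y_t)} .$$
Joint convexity of $\phi$ gives
$$\phi(p^R_z,p^R_{z'})\le\sum_{x,x'}\pi_{z,t-1}(x)\,\pi_{z',t-1}(x')\,\phi(p^C_x,p^C_{x'}).$$
Similarly, expand $p^R_{z'}(Y_t)-p^R_z(Y_t)$ as a double sum, drop its negative terms, divide by $p^R_{z'}(Y_t)$, and apply Jensen's inequality. This gives
$$\Big(1-\frac{p^R_z(Y_t)}{p^R_{z'}(Y_t)}\Big)_+^2\le\sum_{x,x'}\pi_{z,t-1}(x)\,\pi_{z',t}(x')\Big(1-\frac{p^C_x(Y_t)}{p^C_{x'}(Y_t)}\Big)_+^2 .$$

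In both sums, the last factor is at most $\sigma_C(t)$ divided by the corresponding two weights. By (6), $\sigma_R(t)\le M^{10\alpha}\sigma_C(t)$.

Over at most $D$ levels the loss is $M^{10\alpha D}=e<3$. So at an alarm of $R$, every region from the observer's home up to $R$ passes the test in Operation 17. □

**Proposition 20** *Except on an event of probability at most $\delta/2$, every typical run has the following property. If a non-root region has no alarm in $(s,t]$, then for all $z$,*
$$\Big|\ln\frac{\rho+\Gamma_t(z)}{\rho+\Gamma_s(z)}\Big|\le\frac\varepsilon{6D}.$$

Proof:

Fix $R$, $z$ and an exponent $a\in\{q,-q\}$. Say that the run is *tame at $t$* if (a) holds for $R$ up to step $t$. Put
$$\xi=\frac{\Gamma_{t-1}(z)}{\rho+\Gamma_{t-1}(z)},\qquad d=\xi(r_z-1).$$
At step $t$, the quantity $\rho+\Gamma(z)$ is multiplied by $1+d$.

*Lower bounds on the score.* In a tame run, $w\ge(\Gamma/M)^\alpha$. We also have $(\rho/M^3)^\alpha\ge e^{-3/2}>1/5$ and $\Gamma_{t-1}(z)\ge\rho\xi$. If the run is tame at $t-1$, the pair $(z,z^*)$ therefore gives
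$$\sigma_R(t)\ge\xi\phi_t(z)/5.\tag{7}$$

Suppose the run is tame at $t$. If $d\le-1/q$, the same pair gives $\sigma_R(t)\ge\xi(1-r_z)^2/5\ge1/(5q^2)$. If $d\ge1/q$, then $1-1/r_z\ge1/(2q)$ and $\Gamma_t(z)\ge\rho/q\ge\rho/M$, so the pair $(z^*,z)$ gives $\sigma_R(t)\ge1/(20q^2)$. Both bounds exceed $3\eta$. Hence $|d|\ge1/q$ forces an alarm.

*A supermartingale.* For all $d>-1$,
$$(1+d)^a\,\mathbf 1_{|d|<1/q}\le1+ad+12q^2\min(d^2,|d|).$$
For $|d|<1/q$ this follows from Taylor's theorem. Otherwise the right side is nonnegative. Moreover, $\min(d^2,|d|)\le9\xi(1-\sqrt{r_z})^2$. By (4), the conditional expectation of the left side is at most $1+110q^2\xi\phi_t(z)$.

Suppose the run is tame at $t-1$. By (7), whatever the outcome, the probability of no alarm at $t$ is at most $\big(1-\xi\phi_t(z)/(15\eta)\big)_+$. Since $1/(15\eta)\ge110q^2$, the product of these two bounds is at most one.

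Let $\tau$ be $0$ or the time of the $j$th alarm of $R$. We have shown that
$$\Big(\frac{\rho+\Gamma_t(z)}{\rho+\Gamma_\tau(z)}\Big)^a\,\mathbf 1\{\text{tame at }t,\text{ no alarm in }(\tau,t]\},\qquad t\ge\tau,$$
is a nonnegative supermartingale starting at no more than one. It reaches $M$ with probability at most $\Pr(\tau<\infty)/M$.

*The union bound.* By Proposition 18, the sum of $\Pr(\tau<\infty)$ over all these times is at most $1+10K^2/(\alpha\eta)$. Summing also over $R$, $z$ and $a$ gives a total failure probability of $O\big(nK^4D^3\ln^3M/(\varepsilon^2M)\big)\le\delta/2$.

Otherwise, in a typical run, $\ln(\rho+\Gamma(z))$ stays within $(\ln M)/q=\varepsilon/(12D)$ of its value at the last alarm, or at step $0$ if there has been none. Apply this at both $s$ and $t$. □

Proof of Theorem 15:

By Proposition 18, each region causes at most $10K^2/(\alpha\eta)$ refreshes of its parent in expectation. A hyperlink is affected by at most $4D$ such regions. This gives $O(K^2\varepsilon^{-2}D^4\ln^3M)$ messages.

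With probability at least $1-\delta$, the run is typical and satisfies Proposition 20. Fix such a run, an agent $i$ and a step $t$.

For a side region $S$, let $s(S)\le t$ be the last step at which a proper ancestor of $S$ was refreshed, or $0$. Evidence leaves $S$ only during such refreshes. So the home of $i$ has received exactly the observations made in $S$ up to $s(S)$. By Proposition 19, $S$ has no alarm in $(s(S),t]$.

Let $\mu$ be the measure obtained by multiplying $P$ by the agent's own likelihoods and dividing by the value $m_t(z^*)$ of its home. Put
$$F=\prod_S\Gamma_{S,t},\qquad F'=\prod_S\Gamma_{S,s(S)},$$
where each factor is evaluated on $\partial S$. By (2) and Proposition 5,
$$P_t(A)=\frac{\mu(\mathbf 1_AF)}{\mu(F)},\qquad Q_{i,t}(A)=\frac{\mu(\mathbf 1_AF')}{\mu(F')}.$$

Each product has at most $3D$ factors, all at most $M$. Adding $\rho$ to every factor increases it by at most $\rho M^{6D}=M^{-6D}$. Proposition 20 therefore gives
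$$e^{-\varepsilon/2}F-M^{-6D}\le F'\le e^{\varepsilon/2}\big(F+M^{-6D}\big).$$

By (a), $\mu$ has total mass at most $M$. Restricting to the true boundary configurations and using (c) gives $\mu(F)\ge M^{-4D}$. Hence
$$e^{-\varepsilon/2}P_t(A)-\frac1M\le\frac{\mu(\mathbf 1_AF')}{\mu(F)}\le e^{\varepsilon/2}\Big(P_t(A)+\frac1M\Big).$$
Dividing by the same bounds for the sure event gives Definition 14, with additive error $O(1/M)\le\delta$. □

Since we may take $H=\ln K$, the cost in Theorem 8 is logarithmic in $K$. For reliability this is impossible.

**Proposition 21** *Let $K=k^2$ for an integer $k\ge4$. There are two agents sharing a $K$-valued variable, and a known timetable, with the following property. Any protocol that, with probability at least $0.99$, keeps the probability of every event within $1/5$ of its posterior at both agents at all times sends $\Omega(\sqrt K)$ messages in expectation.*

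Proof:

Let $X$ be uniform on $\{1,\dots,K\}$. In phase $j$, each agent makes a test whose outcome is $1$ surely if $X=j$, and with probability $1/k$ otherwise.

Call phase $j$ *live* if $j\le K/6$, no earlier phase had outcomes $(1,1)$, and no error exceeding $1/5$ has occurred. At the start of a live phase, the posterior is uniform on $\{j,\dots,K\}$. So $(1,1)$ has probability between $1/K$ and $3/K$. Each of $(1,0)$ and $(0,1)$ has probability at least $1/(4k)\ge1/K$. The expected number of live phases is therefore at least $0.49\lfloor K/6\rfloor\ge K/25$.

After $(1,1)$, the posterior of $X=j$ is at least $1/2$. After $(1,0)$ it is zero. Fix the coins and the history before a live phase. There are two cases.

1. A message is sent on $(1,0)$ or on $(0,1)$. Then the phase costs at least $1/(4k)$ messages in expectation.
2. No message is sent on either. Then none is sent on $(1,1)$, and the first agent has the same output after $(1,0)$ and $(1,1)$. The first error occurs in this phase with probability at least $1/K$.

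The expected number of live phases of the second kind is at most $K/100$. At least $3K/100$ are thus of the first kind in expectation, and they cost $\Omega(k)$ messages. □

## 8 Conclusion

For a static state and evidence generated by the model, the communication needed to keep an MSBN approximately consistent is bounded independently of the amount of evidence. For timetables, it is $H\log^2n/\varepsilon$ messages per hyperlink in the worst case, up to a factor $O(\log^3(H\log n/\varepsilon))$, in the range of Theorem 10. CommunicateBelief on a hierarchy of regions attains the upper bound. Changing the form or length of the messages cannot improve the worst-case count by more than that factor.

For adaptive streams, all agents can be kept accurate at all times with high probability. The cost per hyperlink is polylogarithmic in the number of agents and polynomial in $K$, and polynomial dependence on $K$ is necessary for this guarantee.

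Three questions remain open. The hard networks of Section 6 have interfaces of small entropy but with many configurations, so the optimal dependence on $n$ for bounded $K$ is not determined. The exponents in Theorem 15 are not shown to be optimal. Finally, we have counted only communication, and have not bounded the cost of computing the signal times in Section 5.

## Appendix: Frequently used symbols

| Symbol | Meaning |
|---|---|
| $n$ | number of agents |
| $N_i$, $U_i$ | subdomain and shared variables of agent $i$ |
| $H$, $K$ | bounds on the entropy and on the number of configurations of each $U_i$ |
| $P_t$, $Q_{i,t}$ | centralized posterior and output of agent $i$ after step $t$ |
| $\partial R$ | boundary of region $R$ |
| $D$ | bound on the depth of the hierarchy |
| $F_R(t)$ | information about $\partial R$ observed in $R$ by step $t$ |
| $\sigma_R(t)$ | score of observation $t$ in region $R$ |
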